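# The Cost of Exact Payments in Data Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilyas, Saberi and Velegkas (2026) show that a data buyer can compute truthful payments from the single run that selects its data. Their payments are lotteries, and truthfulness holds only on average over the mechanism's coins. We ask what it costs to be truthful for *every* outcome of the coins, with Myerson's payments, while losing a factor $1+\delta$ in expected test error.

We construct a family of linear regression problems, depending on $\delta$, with $k$ sellers of rank-one data, one public source, and independent random costs. On this family the answer is $\Theta(\min\{k,1/(\delta\log(1/\delta))\})$ matrix–vector products, although one product suffices with lotteries. The lower bound does not restrict the allocation rule. We also show that rerunning once per seller is unnecessary at fixed $\delta$. For every regression problem and all costs in $[1,4]$, an expected $O(\delta^{-5}\log^2(k/\delta))$ runs of a sufficiently accurate regularized solver suffice. This last mechanism meets the budget in expectation, and its other computations take time exponential in $k$.

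## 1. Introduction

A buyer of training data must decide what to purchase and what to pay. The second decision looks harder, since a truthful payment depends on what the buyer would have purchased had the seller bid differently. Evaluating these counterfactuals directly means repeating data selection for each seller.

Ilyas, Saberi and Velegkas (2026), henceforth ISV, remove this overhead. Their Theorem 4 adapts the reduction of Babaioff et al. (2015) to price any monotone acquisition rule with one run. A seller receives its reported cost and, with small probability, a large bonus. This makes honest bidding optimal for a seller who is risk-neutral and cannot see the coins.

We study how far this guarantee can be strengthened. A *universally truthful* mechanism remains truthful after its coins are published. Can such a mechanism also have zero overhead, if it may choose its own nearly optimal allocation rule?

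### 1.1. Informal model

The buyer purchases regression samples from $k$ sellers with private per-sample costs, subject to a budget on the total cost of the data. Payments follow Myerson's formula, as in ISV. The test error may exceed the optimum by a factor $1+\delta$. We measure compute by matrix–vector products with a data covariance, by attribution (gradient) calls, or by complete solver runs.

### 1.2. Informal Results

**Pricing can cost far more than selection.** On our regression family, one product gives a nearly optimal monotone allocation, and therefore a mechanism that is truthful in expectation. Universal truthfulness requires $\Omega(\min\{k,1/(\delta\log(1/\delta))\})$ products. For $\delta\le 1/(k\log k)$ this is a constant fraction of the cost of reading the entire covariance. The same bound holds for payment lotteries whose total mean absolute deviation is at most $\sqrt\delta$ times the budget.

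**The bound is tight on this family.** A mechanism resembling cross-validation matches it up to a constant factor. It is truthful at every cost profile, and its loss guarantee is an average over random costs.

**The number of reruns can be polylogarithmic in $k$.** For arbitrary regression problems and worst-case costs in $[1,4]$, we give a universally truthful mechanism with $O(\delta^{-5}\log^2(k/\delta))$ expected solver runs. The solver may be inexact and non-monotone. This bounds the number of runs only, and the budget holds in expectation.

### 1.3. Overview of Techniques

In our family, the optimal allocation is essentially determined by one product $M\gamma$, where $M$ is a covariance and $\gamma$ lists the square roots of the costs. Seller $i$'s payment also depends on how its allocation responds to its own bid, and hence on $M_{ii}$. We show that the payments of any nearly optimal mechanism estimate the diagonal of $M$, a task that needs many products.

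For the general upper bound, we perturb bids upward, as ISV do, but couple the perturbations across all bid profiles. Under this coupling, the counterfactual profiles needed for all $k$ payments map to only a few solver inputs.

### 1.4. Related work

**Implicit payments.** Archer et al. (2003) estimate a payment by a rerun at a random bid. Babaioff et al. (2015) need only one run in total, and Wilkens and Sivan (2012) study the unavoidable risk of single-call reductions. Sadi et al. (2026) discuss the tradeoff between reruns and payment variance in a learning problem. These randomized payment schemes are truthful in expectation.

**The overhead of payments.** Babaioff et al. (2013) and Dobzinski and Ron (2021) show that payments for a prescribed allocation rule can require much more communication than the rule itself. Our lower bound concerns all approximately optimal rules, including randomized ones, for a convex regression objective.

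**Matrix–vector complexity.** We use the diagonal estimator of Bekas et al. (2007). The hardness of diagonal estimation is known in related forms (Amsel et al., 2024), and our proof of it uses a standard Gaussian conditioning argument (e.g., Simchowitz et al., 2018). Our contribution there is the reduction to pricing.

**Partitions and couplings.** Pricing one group of bidders from the others' bids goes back to random-sampling auctions (Goldberg et al., 2001). Our coupling is a form of correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). Lemma 5 is a relative of bounds for sparse partitions of metric spaces (Jia et al., 2005; Filtser, 2020).

## 2. Formal Model

### 2.1. The data acquisition problem

Source $i$ has covariance $\Sigma_i\succeq0$ and per-sample cost $c_i$, and $\sum_i\Sigma_i\succ0$. For a nonzero test covariance $K\succeq0$ and quantities $w\ge0$, define
$$S(w)=\sum_iw_i\Sigma_i,\qquad F(w)=\operatorname{tr}\big(KS(w)^{-1}\big),\qquad \mathrm{OPT}(c)=\min_{c\cdot w\le B}F(w).$$
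At singular $S(w)$, we define $F$ by its limit, which may be infinite. For $K=I$ this is ISV's surrogate loss, and any $K\succ0$ reduces to that case by whitening. The function $1/F$ is concave, upper semicontinuous, nondecreasing and homogeneous of degree one (Pukelsheim, 2006).

### 2.2. The mechanism design problem

Seller $i\in[k]$ has a private cost $c_i\in[1,4]$. A mechanism draws a seed $\omega$, receives bids, and outputs quantities $w$ and total payments $p$. Write
$$u_i=p_i-c_iw_i,\qquad R_i=\int_{c_i}^4w_i(t,c_{-i};\omega)\,dt .$$

**Definition 1.** A mechanism is *universally truthful* if, for every seed, each $w_i$ is nonincreasing in $c_i$ and $u_i=R_i$. It is *truthful in expectation* if each $\mathbb E_\omega w_i$ is nonincreasing in $c_i$ and $\mathbb E_\omega u_i=\mathbb E_\omega R_i$.

These are Myerson's (1981) conditions, with ISV's normalization that the highest-cost type earns zero. Our lower bound uses this normalization.

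Throughout, $\delta$ is smaller than a suitable absolute constant, logarithms are natural, and asymptotic notation hides only absolute constants.

## 3. Main Results and Proof Overviews

### 3.1. Setup: Specialists and a public source

The family $\mathcal F(k,\delta)$ has coordinates $0,\dots,k$. Seller $i$ supplies measurements of coordinate $i$, so $\Sigma_i=\mathbf e_i\mathbf e_i^\top$. An additional source $0$ has public price $c_0=70k$ and covariance $\Sigma_0=\operatorname{diag}(1,M)$, where
$$M=I+H,\qquad H=H^\top,\qquad H\mathbf 1=0,\qquad \|H\|\le\sigma:=\frac1{\sqrt{\log(1/\delta)}}\le\frac12 .$$
The test covariance is $K=bb^\top$, with $b=(2\sqrt k,1,\dots,1)$. The mechanism accesses $M$ through adaptive products $v\mapsto Mv$. All other computation is free.

Let the numbers $\gamma_i=\sqrt{c_i}$ be independent and uniform on $[1,2]$. A mechanism has *average loss $\delta$* if, for every admissible $H$,
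$$\mathbb E\big[F(w)/\mathrm{OPT}(c)\big]\le1+\delta\qquad\text{and}\qquad\mathbb E[c\cdot w]\le B .$$
It has *payment noise $\nu$* if $\sum_i\mathbb E|u_i-\mathbb E_\omega u_i|\le\nu B$ for every admissible $H$. The outer expectations are over costs and seed.

### 3.2. The cost of exact payments

**How much compute do lotteries need?**

**Proposition 1.** *On $\mathcal F(k,\delta)$, one product suffices for a mechanism that is truthful in expectation and has average loss $\delta$.*

**Can the lotteries be removed for free?**

**Theorem 1** (Lower bound). *Suppose a mechanism has average loss $\delta$ on $\mathcal F(k,\delta)$ and uses at most $T$ products in expectation on each instance.*

*(i) If it is universally truthful, then*
$$T+1=\Omega\Big(\min\Big\{k,\frac1{\delta\log(1/\delta)}\Big\}\Big).$$

*(ii) If it is truthful in expectation with payment noise $\nu$, then*
$$T+1=\Omega\Big(\min\Big\{k,\frac1{(\delta+\nu^2)\log(1/\delta)}\Big\}\Big).$$

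The proof, in Appendix B, shows that small loss forces nearly optimal quantities. Integrating over a seller's bid then forces nearly optimal profits, and these reveal the diagonal of $H$. Appendix B.3 extends the bound to positive definite sources and identity test covariance, although with a large spectral ratio.

The bound also applies to attribution oracles, with error measured relative to the gradient.

**Corollary 1.** *There is a deterministic oracle that, given $w$ with $F(w)<\infty$ and $\epsilon\in(0,1]$, returns $\nabla F(w)$ up to Euclidean error $\epsilon\|\nabla F(w)\|$, and has the following property. For mechanisms that access $M$ through this oracle, Theorem 1 holds with $T$ a bound on $\mathbb E\sum_t\log(2/\epsilon_t)$.*

**Is the lower bound tight?**

**Theorem 2** (Matching mechanism). *On $\mathcal F(k,\delta)$ there is a universally truthful mechanism with average loss $\delta$ that uses $O(\min\{k,1/(\delta\log(1/\delta))\})$ products and never exceeds the budget.*

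The mechanism splits the sellers into folds. It builds each seller's menu from the bids outside that seller's fold and an estimate of the diagonal. Proposition 1 and Theorem 2 are proved in Appendix C.

### 3.3. General regression problems

**Must the buyer rerun once per seller?** Consider any instance with $k$ sellers as in Section 2, and normalize $B=1$. For $\mu>0$ and a cost profile $x$, let
$$\Psi_x(w)=\log F(w)+x\cdot w+\mu\sum_iw_i\log w_i .$$
A *$\zeta$-solver* is a deterministic map $\tilde A$ with $\tilde A(x)\ge0$ and $\Psi_x(\tilde A(x))\le\min\Psi_x+\zeta$ for all $x\in[1,4]^k$.

**Theorem 3** (Few solver runs). *There are $\mu=\Theta(\delta/\log(2k))$ and $\zeta=\Omega(\delta^8/\log^3(k/\delta))$ such that every $\zeta$-solver yields a universally truthful mechanism with the following guarantees. For every $c\in[1,4]^k$,*
$$\mathbb E_\omega F(w)\le(1+\delta)\,\mathrm{OPT}(c),\qquad\mathbb E_\omega[c\cdot w]\le1,$$
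*and the allocation and all payments together use $O(\delta^{-5}\log^2(k/\delta))$ solver runs in expectation.*

Each seller receives the largest quantity assigned to it at its own or any higher bid. This enforces monotonicity and can only reduce test error. The entropy term keeps the extra spending small. Our implementation of the coupling enumerates a grid of profiles, which takes time exponential in $k$. The proof is in Appendix D.

## 4. Conclusion

Zero-overhead pricing cannot be made universally truthful with Myerson's payments at small loss, and Theorems 1 and 2 determine the necessary overhead on one regression family. For general instances we do not determine the best exponent of $1/\delta$. We also leave open a polynomial-time version of Theorem 3, and the optimal overhead when the spectral ratio of the sources is bounded by a constant.

## A. Preliminaries

In Appendices A–C, sums over $i$ range over $[k]$, while $c\cdot w$ includes source $0$. For $\gamma\in[1,2]^k$ define
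$$y=M\gamma,\quad r=\sqrt{70k-\gamma\cdot y},\quad a=\frac{2\sqrt k}{r},\quad z=\mathbf 1-ay,\quad V=\sum_i\gamma_i+2\sqrt k\,r .$$
Then $\|y\|\le3\sqrt k$, $\ 64k\le r^2\le70k$, $\ a\le1/4$, and $17k\le V\le19k$.

The vector $X=(r,\gamma)$ is a dual certificate in the sense of Elfving (1952). Direct substitution gives
$$X^\top S(w)X=c\cdot w,\qquad b=a\Sigma_0X+(0,z),\qquad b\cdot X=V=ac_0+\gamma\cdot z. \tag{1}$$
Let $e_i$ be the distance from $z_i$ to $[0,1]$, and let $\bar e=\frac1k\sum_ie_i$.

**Lemma 1** (Quantities are rarely clipped). *We have $\bar e\le1$, $\ \mathbb Ee_i\le\delta^2$ and $\mathbb Ee_i^2\le\delta^2$.*

*Proof.* Put $\xi=\gamma-\frac32\mathbf 1$, so that $y=\gamma+H\xi$. If $|(H\xi)_i|\le1$, then $y_i\in[0,3]$ and $z_i\in[0,1]$. More generally, $e_i\le(|(H\xi)_i|-1)_+$, so $\sum_ie_i\le\|H\xi\|_1\le k$. Each row of $H$ has norm at most $\sigma$. By Hoeffding's inequality,
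$$\Pr[e_i>t]\le2e^{-2(1+t)^2/\sigma^2}\le2\delta^2e^{-16t}.$$
Integrating gives both moment bounds. ∎

**Lemma 2** (Duality gap). *For $w_0>0$, let $\rho=(a-w_0)(r,y)+(0,z-\gamma\circ w)$, where $(\gamma\circ w)_i=\gamma_iw_i$. Then*
$$\operatorname{gap}(w):=F(w)+c\cdot w-2V=\rho^\top S(w)^{-1}\rho. \tag{2}$$
*Moreover, $V^2/B\le\mathrm{OPT}\le(1+\bar e)V^2/B$.*

*Proof.* By (1), $\rho=b-S(w)X$, and expanding the right side gives (2). If $w_0=0$ then $F(w)=\infty$. For $c\cdot w\le B$, homogeneity and (2) give $F(w)=\frac VBF(\frac VBw)\ge V^2/B$.

For the upper bound, take $w_0=a$ and $w_i=|z_i|/\gamma_i$. This allocation costs
$$V^+=ac_0+\sum_i\gamma_i|z_i|\le V+4k\bar e .$$
For every vector $Y$, (1) gives
$$2b\cdot Y-Y^\top S(w)Y=a\,(2X^\top\Sigma_0Y-Y^\top\Sigma_0Y)+\sum_i(2z_iY_i-w_iY_i^2)\le V^+ .$$
Maximizing over $Y$ shows $F(w)\le V^+$. Rescaling to the budget yields
$$\mathrm{OPT}\le(V^+)^2/B\le(1+4\bar e/17)^2V^2/B\le(1+\bar e)V^2/B. \qquad∎$$

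**Lemma 3** (Gaussian conditioning). *Let $G=sP(W+W^\top)P/\sqrt{2n}$, where $W$ is an $n\times n$ standard Gaussian matrix and $P$ projects onto $\mathbf 1^\perp$. After a fixed number of adaptive products with $G$, let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the query vectors. Given the transcript, $G_{ii}$ is Gaussian with standard deviation $s\sqrt{2/n}\,\Pi_{ii}$.*

*Proof.* The law of $G$ is invariant under rotations of $\mathbf 1^\perp$. In an orthonormal basis beginning with the first projected query, the answer reveals the first row and column. The remaining block is independent of them. By induction, $G-\Pi G\Pi$ is determined by the transcript, and $\Pi G\Pi$ is conditionally distributed as $\Pi G'\Pi$ for an independent copy $G'$. Finally, $v^\top G'v$ has variance $2s^2\|v\|^4/n$ for $v\perp\mathbf 1$. Take $v=\Pi\mathbf e_i$. ∎

## B. The Lower Bound

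### B.1. Proof of Theorem 1

In case (i), set $\nu=0$.

*Step 1: Small loss determines the quantities.* Let $w_i^\circ=Bz_i/(\gamma_iV)$. We show
$$\sum_i\mathbb E|w_i-w_i^\circ|=O(B\sqrt\delta). \tag{3}$$
We use only that the quantity
$$D:=F(w)/\mathrm{OPT}+c\cdot w/B-2$$
has mean at most $2\delta$. Homogeneity gives $F(w)\,(c\cdot w)\ge B\cdot\mathrm{OPT}$, so $D\ge0$ by the AM–GM inequality.

Put $\tilde w=(V/B)w$ and $\theta=B\cdot\mathrm{OPT}/V^2\in[1,1+\bar e]$. Then
$$\frac{\operatorname{gap}(\tilde w)}V=\theta\,\frac{F(w)}{\mathrm{OPT}}+\frac{c\cdot w}B-2\le\theta D+2(\theta-1)\le2D+2\bar e .$$
By Lemma 1, $\mathbb E\operatorname{gap}(\tilde w)=O(k\delta)$.

Let $\rho$ be the vector of Lemma 2 at $\tilde w$. Since $M\preceq2I$, (2) implies
$$\operatorname{gap}(\tilde w)\ge\frac{\rho_0^2}{\tilde w_0}+\sum_i\frac{\rho_i^2}{\tilde w_i+2\tilde w_0}.$$
Also $\mathbb E[c\cdot\tilde w]=O(k)$, so $\mathbb E\tilde w_0=O(1)$ and $\mathbb E\sum_i(\tilde w_i+2\tilde w_0)=O(k)$. The Cauchy–Schwarz inequality now gives
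$$\mathbb E|\rho_0|=O(\sqrt{k\delta}),\qquad\sum_i\mathbb E|\rho_i|=O(k\sqrt\delta).$$
By the definition of $\rho$,
$$\sum_i|z_i-\gamma_i\tilde w_i|\le\sum_i|\rho_i|+\frac{|\rho_0|}r\|y\|_1 .$$
Since $\|y\|_1\le3k$ and $r\ge8\sqrt k$, the right side has mean $O(k\sqrt\delta)$. Multiplying by $B/V\le B/(17k)$ proves (3).

*Step 2: The quantities determine the profits.* Differentiation gives $\partial V/\partial\gamma_i=z_i$, so $w_i^\circ=\partial(2B\log V)/\partial c_i$. Therefore
$$u_i^\circ:=\int_{c_i}^4w_i^\circ(t,c_{-i})\,dt=2B\log\frac{V(2,\gamma_{-i})}{V(\gamma)} .$$
Substitute $t=s^2$, and recall that $\gamma_i$ is uniform on $[1,2]$ and independent of the seed and the other costs. This gives $\mathbb E|R_i-u_i^\circ|\le4\,\mathbb E|w_i-w_i^\circ|$.

In case (i), $u_i=R_i$. In case (ii), Jensen's inequality gives
$$\mathbb E|u_i-u_i^\circ|\le\mathbb E|u_i-\mathbb E_\omega u_i|+\mathbb E|R_i-u_i^\circ| .$$
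In both cases,
$$\sum_i\mathbb E|u_i-u_i^\circ|=O\big(B(\sqrt\delta+\nu)\big). \tag{4}$$

*Step 3: The profits reveal the diagonal.* One additional product gives $y$, and hence $r$ and $V$. With $h_i=2-\gamma_i$, we have $u_i^\circ=\phi_i(H_{ii})$ for the known function
$$\phi_i(t)=2B\log\frac{\sum_j\gamma_j+h_i+2\sqrt k\sqrt{r^2-2h_iy_i-h_i^2(1+t)}}V .$$
For $|t|\le1/2$, the expression under the second square root lies in $[56k,76k]$, and the numerator is at most $20k$. Hence $\phi_i'(t)\le-Bh_i^2/(100k)$.

Let $\hat H_{ii}$ minimize $|\phi_i(t)-u_i|$ over $|t|\le1/2$. Then $|\phi_i(\hat H_{ii})-u_i^\circ|\le2|u_i-u_i^\circ|$. By (4), we have an estimator that uses at most $T+1$ products in expectation and satisfies, for every admissible $H$,
$$\frac1k\sum_i\mathbb E\big[h_i^2\,|\hat H_{ii}-H_{ii}|\big]=O(\sqrt\delta+\nu). \tag{5}$$

*Step 4: Estimating the diagonal is expensive.* Let $n=\lceil100(T+1)\rceil$. If $n>k$, we are done.

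Otherwise, form a block diagonal $H$ with $\lfloor k/n\rfloor$ independent blocks of size $n$ and zeros elsewhere. For each block, draw $G$ as in Lemma 3 with $s=\sigma/100$, and replace it by zero if $\|G\|>\sigma$. The resulting $H$ is admissible. The standard bound $\mathbb E\|W\|\le2\sqrt n$ and Markov's inequality show that a given block is replaced with probability at most $0.03$.

Fix a block and a uniformly random index $i$ in it. Consider a modified experiment in which this block is never replaced and the estimator is stopped after $\lfloor n/4\rfloor$ products. It outputs zero if it is stopped early or its behavior is undefined. Pad its queries to exactly this number. The modified and real experiments agree except with probability at most $0.03+4(T+1)/n\le0.07$.

In the modified experiment, condition on the costs, the seed and the other blocks. Each product with $M$ amounts to one product with $G$, so Lemma 3 applies, with $\operatorname{tr}\Pi\ge n-1-n/4\ge n/2$. Since $0\le\Pi_{ii}\le1$, we have $\Pr[\Pi_{ii}\ge1/4]\ge1/3$. Also $\Pr[h_i<1/12]=1/12$. Thus, with probability at least $1/4$, both $\Pi_{ii}\ge1/4$ and $h_i\ge1/12$.

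A Gaussian is at least half a standard deviation from any fixed number with probability at least $1/2$. Hence $h_i^2|\hat H_{ii}-G_{ii}|=\Omega(\sigma/\sqrt n)$ with probability at least $1/8$. In the real experiment, the same error bound holds with probability at least $1/8-0.07>1/20$.

The blocks cover at least half the sellers, so the left side of (5), averaged over $H$, is $\Omega(\sigma/\sqrt n)$. Therefore $n=\Omega(\sigma^2/(\delta+\nu^2))$. ∎

### B.2. Proof of Corollary 1

Let $D_w=\operatorname{diag}(w_1,\dots,w_k)$ and $x=(D_w+w_0M)^{-1}\mathbf 1$. Then
$$\partial_iF=-x_i^2,\qquad\partial_0F=-4k/w_0^2-x^\top Mx,$$
so $\|\nabla F\|\ge\|x\|^2/2$.

The vector $x$ is the fixed point of $v\mapsto(D_w+w_0I)^{-1}(\mathbf 1-w_0Hv)$, which contracts distances by a factor of at most $1/2$. After $j$ iterations from zero, the error is at most $2^{-j}\|x\|$. Substituting the iterate into the gradient formulas takes one more product and gives error $O(2^{-j})\|\nabla F\|$. Each call can therefore be answered with $O(\log(2/\epsilon))$ products, and Theorem 1 applies. ∎

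### B.3. Full-rank sources and identity test covariance

Replace every source covariance $\Sigma_i$, including $\Sigma_0$, by $\Sigma_i+\tau\sum_{j=0}^k\Sigma_j$. Replace $K$ by $K+\tau I$. The new loss satisfies $F^\tau(w)\ge F(w')$, where $w'=w+\tau\|w\|_1\mathbf 1$. Moving a $\sqrt\tau$ fraction of the budget to source $0$ shows that $\mathrm{OPT}^\tau\le(1+o(1))\mathrm{OPT}$ as $\tau\to0$, uniformly in $H$ and $c$.

Take $\tau$ small in terms of $k$ and $\delta$, and consider a mechanism with average loss $\delta$ on the new family. Then $w'$ satisfies $\mathbb ED\le2\delta$, and $\mathbb E\|w'-w\|_1\le B\sqrt\delta$. Hence (3) holds for $w$, and Steps 2–4 are unchanged. Whitening by the known matrix $(K+\tau I)^{-1/2}$ makes the test covariance the identity. A product with any of the resulting covariances needs only one product with $M$.

## C. The Matching Mechanism

**Lemma 4** (Spending the remainder). *Suppose $0\le\gamma_iw_i\le B/(17k)$ for all $i\in[k]$, and the rest of the budget goes to source $0$. Let $v=z-(V/B)\,\gamma\circ w$. Then $F(w)/\mathrm{OPT}\le1+3\|v\|^2/k$.*

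*Proof.* Put $\tilde w=(V/B)w$. The sellers use at most $2/17$ of the budget, so $\tilde w_0\ge1/5$ and $S(\tilde w)\succeq I/10$.

Since $c\cdot\tilde w=V$, (1) gives $c_0(\tilde w_0-a)=\gamma\cdot v$. Together with $\|(r,y)\|\le9\sqrt k$, this gives $\|\rho\|\le2\|v\|$. By Lemma 2,
$$\frac{F(w)}{\mathrm{OPT}}\le1+\frac{\operatorname{gap}(\tilde w)}V\le1+\frac{40\|v\|^2}{17k}. \qquad∎$$

Below, $[\cdot]_0^1$ denotes clipping to $[0,1]$.

### C.1. Proof of Proposition 1

Compute $y$ with one product. Set $w_i=B[z_i]_0^1/(\gamma_iV)$, and spend the remainder on source $0$. By Lemmas 1 and 4, $\mathbb E[F/\mathrm{OPT}]\le1+3\delta^2$.

This rule is monotone. Indeed, $\partial z_i/\partial\gamma_i=-aM_{ii}-ay_i^2/r^2<0$, and $V$ increases in $\gamma_i$ wherever $z_i>0$.

ISV's Theorem 4 converts a monotone rule, for any $\alpha\in(0,1)$, into a mechanism that is truthful in expectation. It calls the rule once, at weakly higher bids, which equal the original bids with probability at least $1-k\alpha$. Take $\alpha=\delta^2/k$.

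The budget is respected because bids only increase. At every input, $w_0\ge15B/(17c_0)$, so $F(w)\le2\|b\|^2/w_0=O(k^2/B)=O(\mathrm{OPT})$. The average loss is therefore $O(\delta^2)\le\delta$. ∎

### C.2. Proof of Theorem 2

Let $m=\lceil C\sigma^2/\delta\rceil$ for a large constant $C$. If $m\ge k$, read $M$ with $k$ products and use an optimal allocation with Myerson's payments. This rule is monotone by ISV's Theorem 1, whose proof uses only homogeneity. Otherwise $\sigma^{-2}\le m<k$, and we proceed as follows.

1. Draw independent uniform sign vectors $g^1,\dots,g^m$. Let $d_i$ be $\frac1m\sum_jg_i^j(Hg^j)_i$, clipped to $[-\frac12,\frac12]$.
2. Partition the sellers uniformly into $m$ folds whose sizes differ by at most one.
3. For each fold $J$, form $\gamma^J$ by setting the coordinates of $\gamma$ in $J$ to $3/2$. One product gives the corresponding $y^J$, $a^J$ and $V^J$.
4. For $i\in J$, set
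$$\hat y_i=y_i^J+(1+d_i)\big(\gamma_i-\tfrac32\big),\qquad w_i=\frac{B\,[1-a^J\hat y_i]_0^1}{\gamma_iV^J}.$$
5. Spend the remainder on source $0$.

*Truthfulness.* The mechanism uses $2m$ products. None of $d_i,y^J,a^J,V^J$ depends on seller $i$'s bid. Thus $w_i$ is an explicit nonincreasing function of that bid, and its Myerson integral needs no further products.

*Loss.* Before clipping, $d_i$ has mean $H_{ii}$ and variance at most $\sigma^2/m$. Clipping does not increase its error. With $\xi=\gamma-\frac32\mathbf 1$,
$$y_i-\hat y_i=(H_{ii}-d_i)\xi_i+\sum_{j\in J\setminus\{i\}}H_{ij}\xi_j .$$
The $\xi_j$ are independent and centered, with variance $1/12$. Two sellers share a fold with probability at most $1/m$. Hence $\mathbb E(y_i-\hat y_i)^2\le\sigma^2/m$.

Since $|J|\le2k/m$ and $m\ge\sigma^{-2}$,
$$|\gamma\cdot y-\gamma^J\cdot y^J|\le2|J|+2\sigma\sqrt{k|J|}=O(k\sigma/\sqrt m).$$
Consequently $a^J/a$ and $V^J/V$ are both $1+O(\sigma/\sqrt m)$. The vector $v$ of Lemma 4 therefore satisfies
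$$|v_i|\le e_i+|y_i-\hat y_i|+O(\sigma/\sqrt m)\,(1+|y_i|).$$
By Lemma 1 and $\|y\|^2\le9k$, we get $\mathbb E\|v\|^2/k=O(\delta^2+\sigma^2/m)$. Lemma 4 gives average loss $\delta$ when $C$ is large and $\delta$ is small. ∎

## D. Proof of Theorem 3

**Lemma 5** (A shared race has few winners). *Let $P,P_1,\dots,P_n$ be distributions on a finite set, with $P_j\le\Lambda P$ pointwise. Draw independent unit exponentials $\eta_x$, and let $Z_j$ minimize $\eta_x/P_j(x)$. Then $Z_j\sim P_j$, and*
$$\mathbb E\,|\{Z_1,\dots,Z_n\}|\le\Lambda\log n+1 .$$

*Proof.* The variables $\eta_x/P_j(x)$ are independent exponentials with rates $P_j(x)$. So the winner has law $P_j$, and the winning time is a unit exponential. In expectation, one of the $n$ races lasts longer than $\log n$. Every other winner satisfies $\eta_x\le\Lambda P(x)\log n$. The expected number of such $x$ is at most $\Lambda\log n$. ∎

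We prove both guarantees with error $O(\delta)$. Scaling all quantities and payments by a fixed factor $1/(1+O(\delta))$, and then shrinking $\delta$ by a constant factor, gives the theorem.

*Step 1: The mechanism.* Let $\Gamma$ consist of $\ell=\lceil3/\delta\rceil+1$ equally spaced points of $[1,4]$, including the endpoints. Set
$$\mu=\frac\delta{\log(2k)},\qquad\alpha=\frac{\mu\delta^2}\ell,\qquad N=\frac\ell\alpha\log(k\ell)+1,\qquad\zeta=\frac{\mu\delta^2}N .$$
Then $N=O(\delta^{-5}\log^2(k/\delta))$ and $\zeta=\Omega(\delta^8/\log^3(k/\delta))$.

For $q\in\Gamma^k$, let $P_q$ be the following product distribution. Coordinate $i$ stays at $q_i$ with probability $1-\alpha$, and is otherwise uniform on $\Gamma\cap[q_i,4]$. The seed is a family of independent unit exponentials $(\eta_x)_{x\in\Gamma^k}$. Let $Z(q)$ minimize $\eta_x/P_q(x)$.

Given bids $c$, round them up to $q\in\Gamma^k$ and allocate
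$$w_i(c)=\max_{t\in\Gamma,\ t\ge c_i}\tilde A_i\big(Z(t,q_{-i})\big). \tag{6}$$
For every seed this is nonincreasing in $c_i$. The terms in (6) also determine $w_i$ at every higher bid of seller $i$, so they determine its Myerson payment exactly.

The solver is thus needed only on the set
$$\mathcal Z=\{Z(t,q_{-i}):i\in[k],\ t\in\Gamma,\ t\ge q_i\}.$$
Under $P_q$, coordinate $i$ takes each value in $\Gamma\cap[q_i,4]$ with probability at least $\alpha/\ell$. Hence $P_{(t,q_{-i})}\le(\ell/\alpha)P_q$ for $t\ge q_i$. Lemma 5 gives $\mathbb E|\mathcal Z|\le N$.

*Step 2: The regularized optimum.* Write $\operatorname{Ent}(w)=\sum_iw_i\log w_i$. The function $\Psi_x$ is lower semicontinuous, coercive and strictly convex, so it has a unique minimizer $A(x)$. This minimizer is positive, since $F$ is nonincreasing and $t\log t$ has slope $-\infty$ at zero.

Adding the optimality inequalities at $x$ and $x'$ gives $(x-x')\cdot(A(x)-A(x'))\le0$. So $A_i$ is nonincreasing in $x_i$. Convexity of $\log F$ and optimality of $A=A(x)$ give
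$$\Psi_x(w)-\Psi_x(A)\ge\mu\sum_i\Big(w_i\log\frac{w_i}{A_i}-w_i+A_i\Big)\ge\mu\big\|\sqrt w-\sqrt A\big\|^2, \tag{7}$$
where square roots are coordinatewise.

Differentiating $\Psi_x(\lambda A)$ at $\lambda=1$ gives
$$x\cdot A+\mu\big(\operatorname{Ent}(A)+\|A\|_1\big)=1 .$$
Since $\operatorname{Ent}(A)\ge\|A\|_1\log(\|A\|_1/k)$, it follows that $\|A\|_1\le2$. Whenever $\|w\|_1\le3$ we have $\mu|\operatorname{Ent}(w)|=O(\delta)$. Therefore $x\cdot A(x)=1+O(\delta)$.

*Step 3: Test error.* By (7),
$$\big\|\sqrt{\tilde A(x)}-\sqrt{A(x)}\big\|^2\le\zeta/\mu=\delta^2/N. \tag{8}$$
Hence $\|\tilde A(x)-A(x)\|_1=O(\delta)$ and $x\cdot\tilde A(x)=1+O(\delta)$.

An optimal allocation of budget one has nonpositive $\operatorname{Ent}$, so $\min\Psi_x\le\log\mathrm{OPT}(x)+1$. Combining these facts gives $F(\tilde A(x))\le(1+O(\delta))\,\mathrm{OPT}(x)$.

Let $w^*$ be optimal at $c$. Rescaling it shows $\mathrm{OPT}(x)\le(x\cdot w^*)\,\mathrm{OPT}(c)$. For $x=Z(q)\sim P_q$, we have $\mathbb Ex_i\le c_i+\delta+3\alpha$. Taking $t=q_i$ in (6) shows $w\ge\tilde A(Z(q))$ coordinatewise. Since $F$ is nonincreasing and $\|w^*\|_1\le1$,
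$$\mathbb EF(w)\le(1+O(\delta))\,\mathrm{OPT}(c).$$

*Step 4: Spending.* For $x\ge q$,
$$\Psi_q(A(x))\le\Psi_x(A(x))\le\Psi_x(A(q))=\Psi_q(A(q))+(x-q)\cdot A(q).$$
By (7) and $\|A(q)\|_1\le2$,
$$\mathbb E_{x\sim P_q}\big\|\sqrt{A(x)}-\sqrt{A(q)}\big\|^2\le6\alpha/\mu. \tag{9}$$

Fix $i$ and a grid point $t\ge q_i$, and let $x=Z(t,q_{-i})$. Monotonicity gives $A_i(x)\le A_i(q_i,x_{-i})$. The profile $(q_i,x_{-i})$ has law $P_q$ conditioned on coordinate $i$ being unchanged, an event of probability at least $1/2$. Thus
$$\mathbb E\Big(\sqrt{A_i(Z(t,q_{-i}))}-\sqrt{A_i(q)}\Big)_+^2\le2\,\mathbb E_{x\sim P_q}\Big(\sqrt{A_i(x)}-\sqrt{A_i(q)}\Big)^2. \tag{10}$$

Put $\Delta_i=\big(\sqrt{w_i}-\sqrt{A_i(q)}\big)_+$. Bounding the maximum in (6) by sums,
$$\Delta_i^2\le2\sum_{t\in\Gamma,\ t\ge q_i}\Big(\sqrt{A_i(Z(t,q_{-i}))}-\sqrt{A_i(q)}\Big)_+^2+2\sum_{x\in\mathcal Z}\Big(\sqrt{\tilde A_i(x)}-\sqrt{A_i(x)}\Big)^2 .$$
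Summing over $i$ and applying (8)–(10),
$$\mathbb E\|\Delta\|^2\le\frac{24\ell\alpha}\mu+\frac{2\delta^2}N\,\mathbb E|\mathcal Z|\le26\delta^2 .$$
Finally, $c\le q$ and $c_i\le4$, so Minkowski's inequality gives
$$\sqrt{\mathbb E[c\cdot w]}\le\sqrt{q\cdot A(q)}+2\sqrt{\mathbb E\|\Delta\|^2}\le1+O(\delta). \qquad∎$$
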